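# THE COLLAPSE OF INDUCTIVE LOGIC BEYOND TWO HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dalkey's logic of information systems is complete for two hypotheses. For more than two, he proposed fixing a score and asserting the least informative composition of two premises. This inference cannot safely be repeated. Take three or more hypotheses, a smooth and strictly curved proper score, and premises whose posteriors have full dimension. However weak the premises are, the inference, together with the discarding of information, yields conclusions arbitrarily close to perfect information. Premises diluted by a factor $t$ need derivations of depth $\Theta(\log 1/t)$. For the logarithmic score, the limit of what can be derived is determined for every finite set of premises. For that score, with many hypotheses, a nearly complete collapse can occur with no discarding at all.

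## Systems and Scores

Let $E$ be a set of $n$ hypotheses with a positive prior $\pi$, and let $\Delta$ be the simplex of distributions on $E$. An information system (IS) is a finite family $P=(P_i)$ of nonnegative vectors in $\mathbb R^E$ with sum $\pi$. Here $P_i(e)$ is the joint probability of observation $i$ and hypothesis $e$. Writing $|v|$ for the sum of the coordinates of $v$, observation $i$ has probability $|P_i|$ and posterior $P_i/|P_i|$. Observations of probability zero are ignored. The distribution of the posterior is the *law* of $P$. The system $P^*$ reveals the hypothesis, and $P^0$ reveals nothing.

A proper score $S$ has a convex expected score $G(z)=\sum_e z(e)S(z,e)$. It gives $P$ the value

$$H(P)=\sum_i |P_i|\,G(P_i/|P_i|).$$

Call the score *smooth* if $G$ is finite and continuous on $\Delta$, and is twice continuously differentiable with positive definite Hessian in the interior of $\Delta$. The logarithmic, quadratic and spherical scores all qualify. For the logarithmic score, $H(P)-H(P^0)$ is the mutual information $I(P)$ between hypothesis and observation.

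Write $P\ge Q$ if $P$ is worth at least as much as $Q$ under every proper score. Equivalently, $Q$ can be produced by randomly processing the observation of $P$ [Blackwell, 1953].

## Composition

The *compositions* of $P$ and $Q$ form the set $K(P,Q)$ of systems $(R_{ij})$ with row sums $P_i$ and column sums $Q_j$. With two hypotheses, one of them is a least upper bound (l.u.b.) of $P$ and $Q$. This is the basis of the logic in [Dalkey, 1987]. With three hypotheses a l.u.b. may not exist, as Dalkey reports and as is proved in [Bertschinger and Rauh, 2014].

Dalkey's fallback is to work with one score. I take it in the form that yields his guarantee:

$$P+Q \text{ is a minimizer of } H \text{ over } K(P,Q).$$

Ties are broken by an arbitrary fixed rule, and every result below holds for every such rule. If $W$ dominates both $P$ and $Q$, then it dominates some composition of them. Hence

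$$W\ge P,\quad W\ge Q\quad\Longrightarrow\quad H(P+Q)\le H(W). \qquad (1)$$

Thus a single inference never promises more than its source can deliver.

The same minimization has since appeared in several fields. For the logarithmic score it underlies the information decomposition of [Bertschinger et al., 2014]. For decision problems it gives the best payoff that can be guaranteed under unknown correlation [de Oliveira, Ishii and Lin, 2021]. For measures on Euclidean space it is the optimal convex dominance problem [Bołbotowski, 2025].

The closest precursor of the present work is [Bołbotowski and Bouchitté, 2024]. They show that, for quadratic cost, a minimizer can have support outside the convex hull of the supports of its two inputs. A local form of their effect drives the proofs of Theorems 1–3. The works just cited treat a single minimization. I know of no earlier determination of what its repetition can produce.

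## Derivations

In a logic, a conclusion can serve as a new premise. Call an IS *derivable* from a finite nonempty set $\Gamma$ of premises if it is reached by finitely many steps of two kinds:

a. Weakening: from $P$, infer any $Q\le P$.

b. Addition: from $P$ and $Q$, infer $P+Q$.

Weakening is deductively valid, since it only discards information. With two hypotheses, addition gives the l.u.b., so any system that dominates the premises also dominates everything derivable. In view of (1), one might expect that a third hypothesis costs at worst a bounded overstatement. Instead, the overstatement can be as large as it could possibly be. (All proofs are deferred to the Appendix.)

**Theorem 1:**
> Let $n\ge3$ and let the score be smooth. If the posteriors of the premises span $\mathbb R^E$, then there is a sequence of derivable systems whose laws converge to the law of $P^*$. In particular, their values converge to $H(P^*)$.

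Suppose that three diseases are equally likely. A test names the right one with probability $0.34$, and each wrong one with probability $0.33$. The test is run once, and a committee repeatedly summarizes and combines reports of the result. Each combination is the most pessimistic one compatible with its two inputs. By Theorem 1, the committee can conclude that its diagnosis is right with probability $0.999$. No diagnosis based on that run is right with probability above $0.34$.

## The Logarithmic Score

For the logarithmic score, the spanning assumption can be replaced by a complete description.

Put two hypotheses in the same *class* if the ratio $z(e)/\pi(e)$ agrees on them for every posterior $z$ of every premise. Let $E_0$, possibly empty, be the class on which this ratio is always 1. Let $E_1,\dots,E_m$ be the other classes, and put $\beta=1-\pi(E_0)$. When $m>0$, define $\Gamma^*$ to be the IS with posteriors

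$$w_k=\pi\,1_{E_0}+\beta\,\pi(\cdot\mid E_k),\qquad k=1,\dots,m,$$

occurring with probabilities $\pi(E_k)/\beta$. This system leaves the probabilities in $E_0$ unchanged and separates the other classes perfectly.

**Theorem 2:**
> Let the score be logarithmic.
>
> (i) Suppose the posteriors of the premises lie on one line. Let $J$ be the l.u.b. of the premises among systems with posteriors on that line. Then the derivable systems are exactly those dominated by $J$. Moreover, $H(J)\le H(W)$ for every $W$ that dominates the premises.
>
> (ii) Otherwise, every derivable system is dominated by $\Gamma^*$, and the laws of a sequence of derivable systems converge to the law of $\Gamma^*$.

Case (i) is Dalkey's binary logic, with the two ends of a segment acting as the hypotheses. In case (ii) the limit depends only on the prior and the classes. The strength of the evidence plays no part.

## Depth

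The *depth* of a derivation is the largest number of additions on any of its branches. To dilute an IS by a factor $t\in(0,1]$, replace each posterior $z$ by $\pi+t(z-\pi)$, keeping its probability. Let $\Gamma_t$ consist of the diluted premises.

**Theorem 3:**
> Under the assumptions of Theorem 1, fix $h$ with $H(P^0)<h<H(P^*)$. As $t\to0$, the least depth of a derivation from $\Gamma_t$ of a system with value at least $h$ is $\Theta(\log 1/t)$. The constants may depend on $\Gamma$, $h$, the score and the tie-breaking rule.

Dalkey regarded the fallback as safer than assuming independence, and for one step (1) bears him out. But treating copies of a diluted premise as independent also takes depth of order $\log 1/t$, because about $t^{-2}$ copies are needed. In the worst case, then, the two rules manufacture information at the same depth, up to a constant factor.

## Addition Alone

With many hypotheses, neither weakening nor the reuse of a premise is needed.

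**Theorem 4:**
> Let the score be logarithmic, let $k\ge1$, and put $M=2^k$ and $N=M+4k$. On $E=\{0,1\}^N$ with the uniform prior, there are $M$ premises, all dominated by a single IS with $4k+1$ bits of information, whose sum taken from left to right has $N-2k$ bits of information.

The source holds $O(\log N)$ bits, while the conclusion claims all but $O(\log N)$ of the $N$ bits in the hypothesis.

Dalkey's guarantee therefore does not extend from single inferences to derivations, and no choice of smooth score repairs it. Minimizing once over joint compositions of all the original premises remains sound. Replacing premises by their sum does not. I leave open whether addition alone can give a complete collapse for a fixed number of hypotheses.

# APPENDIX

A *law* now means any Borel probability measure $\mu$ on $\Delta$, and its mean serves as the prior. Write $P\le\mu$ if

$$P_i=\int h_i(z)\,z\,d\mu(z)$$

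for measurable $h_i\ge0$ with sum 1. This holds exactly when every continuous convex function has expectation under the law of $P$ at most its expectation under $\mu$ [Blackwell, 1953; Strassen, 1965]. The relation is therefore preserved by weak limits.

Let $C(\mu)$ be the convex hull of the support of $\mu$. Its relative interior contains the mean. Two facts will be used.

(A) If $P\le\mu$, then the posteriors of $P$ lie in $C(\mu)$.

(B) If $x_1,\dots,x_l$ lie in the relative interior of $C(\mu)$ and $c_i\ge0$, then for small $\delta>0$ the system consisting of the vectors $\delta c_ix_i$ and their remainder is $\le\mu$.

Fact (A) is immediate. For (B), the vectors $\int hz\,d\mu$ with bounded $h\ge0$ form a convex cone whose closure is the cone over $C(\mu)$. This convex cone therefore contains each $x_i$, say with function $h_i$. Choose $\delta$ so that $\delta\sum c_ih_i\le1$.

Call $\mu$ *stable* if, whenever $P,Q\le\mu$, some minimizer of $H$ over $K(P,Q)$ is $\le\mu$.

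*Lemma 1.* For a smooth score and any premises, there is a stable law $\mu$ that dominates every derivable system and is a weak limit of laws of derivable systems.

*Proof:* Choose a sequence of derivable systems whose laws are dense among the derivable laws. Let $\mu_k$ be the law of the sum of the first $k$ of them, and let $\mu$ be a subsequential limit. Then $\mu$ dominates every member of the sequence, and hence every derivable system.

Let $P\le\mu$. Approximate its functions $h_i$ in $L^1(\mu)$ by continuous partitions of unity, and integrate these against $\mu_k$ for large $k$ in the subsequence. The resulting systems are weakenings of derivable systems. So there are derivable $P^l\to P$, coordinatewise. Likewise, for $Q\le\mu$ there are derivable $Q^l\to Q$. Along a subsequence, $P^l+Q^l$ converges to some $R\in K(P,Q)$, and $R\le\mu$.

To see that $R$ is a minimizer, take any $R'\in K(P,Q)$. Choose $\theta_l<1$ tending to 1, with $\theta_lP\le P^l$ and $\theta_lQ\le Q^l$ coordinatewise. For each hypothesis, couple the two remainders in any way, and add the result to $\theta_lR'$. This gives members of $K(P^l,Q^l)$ converging to $R'$. Continuity of $H$ yields $H(R)\le H(R')$. ∎

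For interior $y$, let $S(y)$ be the vector of scores, and put

$$D(z,y)=G(z)-S(y)\cdot z=G(z)-G(y)-dG_y(z-y).$$

The map $S$ is continuously differentiable in the interior. Near any interior point $q$ there is a $\kappa>0$ such that

$$D(z,y)\ge\kappa\|z-y\|^2\quad\text{for all } z\in\Delta \text{ and all } y \text{ near } q. \qquad (2)$$

For $z$ near $q$ this follows from the Hessian. It extends to all of $\Delta$ by convexity along rays from $y$.

Given any vectors $a_i,b_j$, put $\varphi_{ij}(z)=G(z)-(a_i+b_j)\cdot z$. For $R'\in K(P,Q)$ with posteriors $z'_{ij}$,

$$H(R')=\sum_i a_i\cdot P_i+\sum_j b_j\cdot Q_j+\sum_{ij}|R'_{ij}|\,\varphi_{ij}(z'_{ij}). \qquad (3)$$

Only the last sum depends on $R'$.

Let $T=\{v:|v|=0\}$. The next lemma says that addition nearly recovers a small rectangle of posteriors from its rows and columns.

*Lemma 2.* Let the score be smooth, let $q$ be interior, and give $T$ the inner product defined by the Hessian of $G$ at $q$. Fix $c_{ij}>0$, for $i,j\in\{0,1\}$, with sum 1. Consider a sequence along which $\varepsilon\downarrow0$, $z_{00}\to q$, and $f,g\in T$ converge to nonzero orthogonal vectors. Put

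$$z_{ij}=z_{00}+\varepsilon(if+jg),\qquad R_{ij}=\delta c_{ij}z_{ij}.$$

Assume one of the following:

a. $\delta=1$, and these four cells sum to $\pi$.

b. $\delta\to0$, $q\ne\pi$, and $R$ has one further nonzero cell $R_{**}=\pi-\sum R_{ij}$, in a new row and a new column.

Let $P,Q$ be the row and column sums of $R$, and let $R'$ be any minimizer over $K(P,Q)$. Then, for $i,j\in\{0,1\}$,

$$|R'_{ij}|/\delta\to c_{ij},\qquad z'_{ij}=z_{ij}+o(\varepsilon).$$

*Proof:* In (3) take $a_i=S(z_{i0})-\frac12S(z_{00})$ and $b_j=S(z_{0j})-\frac12S(z_{00})$. Then $\varphi_{ij}=D(\cdot,z_{ij})$ for three of the four cells, while

$$\varphi_{11}(z)=D(z,z_{11})+\Lambda\cdot z,\qquad \Lambda=S(z_{11})-S(z_{10})-S(z_{01})+S(z_{00}).$$

Since $S$ is continuously differentiable, $\Lambda=o(\varepsilon)$. By Taylor's theorem and orthogonality,

$$\Lambda\cdot z_{00}=D(z_{00},z_{10})+D(z_{00},z_{01})-D(z_{00},z_{11})=o(\varepsilon^2).$$

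Thus $\Lambda\cdot z=o(\varepsilon^2)+o(\varepsilon)\|z-z_{11}\|$. By (2), all four cells satisfy, uniformly in $z$,

$$\varphi_{ij}(z_{ij})=o(\varepsilon^2),\qquad \varphi_{ij}(z)\ge\tfrac\kappa2\|z-z_{ij}\|^2-o(\varepsilon^2).$$

In case b, let $r\to\pi$ be the posterior of $R_{**}$, and take $a_*=b_*=\frac12S(r)$. Then $\varphi_{**}=D(\cdot,r)$. The functions $\varphi_{i*}$ and $\varphi_{*j}$ of the mixed cells converge uniformly to $\frac12D(\cdot,q)+\frac12D(\cdot,\pi)$. This has a positive minimum because $q\ne\pi$.

The four main cells of $R'$ have total mass at most $\delta$, and $H(R')\le H(R)$. It follows from (3) that the mixed cells have mass $\delta\,o(\varepsilon^2)$, and that

$$\sum_{i,j\in\{0,1\}}|R'_{ij}|\,\|z'_{ij}-z_{ij}\|^2=\delta\,o(\varepsilon^2). \qquad (4)$$

Now compute $P_i-|P_i|z_{i0}$ from both $R$ and $R'$. By (4) and the Cauchy–Schwarz inequality,

$$\delta c_{i1}\,\varepsilon g=|R'_{i1}|\,\varepsilon g+\delta\,o(\varepsilon).$$

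Hence $|R'_{i1}|/\delta\to c_{i1}$. The mass of row $i$ then gives $|R'_{i0}|/\delta\to c_{i0}$. Finally, (4) gives the claim about the posteriors. ∎

*Lemma 3.* Let $n\ge3$ and let the score be smooth. A stable law whose support spans $\mathbb R^E$ is concentrated on the vertices of $\Delta$.

*Proof: Step 1.* Every such law $\mu$ has $C(\mu)=\Delta$.

Write $C=C(\mu)$. It has nonempty interior in $\Delta$, and this interior contains the mean $\pi$. If $C\ne\Delta$, the boundary of $C$ meets the interior of $\Delta$. Take an interior point of $C$ close to such a boundary point, and let $b$ be the boundary point of $C$ nearest to it. Then $b$ is interior to $\Delta$, $b\ne\pi$, and $C$ contains a ball tangent to its boundary at $b$.

In the Hessian inner product at $b$, let $\nu$ be the inward unit normal and $\tau$ a unit tangent. The tangent exists because $n\ge3$. If $v$ has positive $\nu$-component, then $b+\varepsilon v$ is interior to $C$ for small $\varepsilon$.

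Apply Lemma 2b with

$$q=b,\quad c_{ij}=\tfrac14,\quad z_{00}=b-\tfrac\varepsilon4\nu,\quad f=\nu+\tau,\quad g=\nu-\tau.$$

The two main rows and the two main columns have the posteriors

$$b+\varepsilon(\tfrac14\nu\pm\tfrac12\tau),\qquad b+\varepsilon(\tfrac54\nu\pm\tfrac12\tau).$$

These are interior to $C$. By (B), choosing $\delta$ small enough for each $\varepsilon$ makes $P,Q\le\mu$. But every minimizer has a posterior $b-\frac\varepsilon4\nu+o(\varepsilon)$, which lies outside $C$. By (A), this contradicts stability.

*Step 2.* By Step 1, the support of $\mu$ contains every vertex. Suppose it contains another point $w$. Choose $e$ with $0<w(e)<1$, and then $s\in(w(e),1)$ with $\mu\{z(e)=s\}=0$. Let $\mu'$ be $\mu$ conditioned on $A=\{z:z(e)<s\}$.

The support of $\mu'$ contains $w$ and every vertex except $e$, so it spans $\mathbb R^E$. Also $C(\mu')\ne\Delta$. To contradict Step 1, it suffices to show that $\mu'$ is stable.

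Given $P,Q\le\mu'$, multiply each by $\mu(A)$ and append the observation $\int_{A^c}z\,d\mu$. The enlarged systems are $\le\mu$, so they have a minimizer $R\le\mu$, with functions $h_{ij}$. Let $h$ be the sum of these functions over the appended row, and put $\ell(z)=z(e)-s|z|$. The row constraint gives

$$\int h\,\ell\,d\mu=\int_{A^c}\ell\,d\mu=\int\max(\ell,0)\,d\mu.$$

This forces $h=1_{A^c}$ almost everywhere. The same holds for the appended column.

Therefore $R$ consists of the appended diagonal cell and a block $\mu(A)R'$, where $R'\in K(P,Q)$ and $R'\le\mu'$. If $R'$ were not a minimizer, replacing it would lower $H(R)$. So $\mu'$ is stable. ∎

*Theorem 1.* For $n\ge3$, a smooth score and spanning premises, $P^*$ is a limit of derivable systems.

*Proof:* By (A), the support of the law in Lemma 1 spans $\mathbb R^E$. By Lemma 3 this law is concentrated on the vertices. Its mean is $\pi$, so it is the law of $P^*$. ∎

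*Theorem 2.* For the logarithmic score, the limit is $J$ for collinear premises and $\Gamma^*$ otherwise.

*Proof of (i):* Write the line as $p_s=\pi+sf$, with $s$ ranging over the open interval where $p_s$ is positive. A standard fact is needed. Finitely many finite laws on a line, with a common mean, have a finite l.u.b. among laws on that line. Its expectation of each hinge function is the largest of their expectations. This is the binary construction of [Dalkey, 1987, Theorem 2]; see also [Kertz and Rösler, 1992].

The function $s\mapsto z\cdot\log p_s$ is concave, with derivative $\ell_s(z)=\sum_e z(e)f(e)/p_s(e)$. Put $\psi_s=\max(0,\operatorname{sign}(s)\,\ell_s)$. Then

$$G(z)\ \ge\ \sup_s\, z\cdot\log p_s\ =\ z\cdot\log\pi+\int\psi_s(z)\,ds,$$

with equality exactly when $z$ is on the line. Each $\psi_s$ is convex. On the line it is a hinge, since $\ell_s(p_u)=(u-s)\sum_e f(e)^2/p_s(e)$.

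Let $\Psi_s(W)$ be the expectation of $\psi_s$ under the law of $W$. Suppose $W$ dominates finitely many systems on the line, whose l.u.b. there is $J$. Then $\Psi_s(W)\ge\Psi_s(J)$ for each $s$, and so

$$H(W)\ \ge\ G(\pi)+\int\Psi_s(W)\,ds\ \ge\ G(\pi)+\int\Psi_s(J)\,ds\ =\ H(J). \qquad (5)$$

Apply this to a pair $P,Q$ on the line, with $W=P+Q$. By (1), equality holds throughout. So $P+Q$ lies on the line and has the same hinge expectations as the l.u.b. of $P$ and $Q$. It therefore has the same law. Weakening also preserves the line, so the description of the derivable systems follows by induction. The last assertion is (5).

*Proof of (ii):* Let $\Delta_\Gamma$ be the simplex with vertices $w_1,\dots,w_m$. It consists of the distributions $z$ for which $z/\pi$ is constant on classes and equals 1 on $E_0$. It contains the posteriors of the premises, so $m\ge3$. An IS is dominated by $\Gamma^*$ exactly when its posteriors lie in $\Delta_\Gamma$.

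*Step 1.* Derivations stay in $\Delta_\Gamma$.

This is clear for weakening. For addition, let $P,Q\le\Gamma^*$ and $R\in K(P,Q)$. The positive linear map $\Phi v=\beta^{-1}\sum_{k\ge1}v(E_k)w_k$ fixes each $w_k$. Applied cell by cell, it gives $\Phi R\in K(P,Q)$.

Let $X$ be the observation, $Y$ the class of the hypothesis, and $B$ the indicator of $Y\ne0$. The chain rule for mutual information gives

$$I(e;X)=I(B;X)+\beta\,I(Y;X\mid B=1)+I(e;X\mid Y).$$

Passing from $R$ to $\Phi R$ preserves the middle term and makes the other two zero. So those two terms vanish for any minimizer. This says that its posteriors lie in $\Delta_\Gamma$.

*Step 2.* Let $\mu$ be the law in Lemma 1, and let $V$ be the span of its support. Then $V$ contains every $w_k$.

Put $T_V=V\cap T$, which has dimension at least 2. Take $q\ne\pi$ in the relative interior of $C(\mu)$. Such a $q$ is positive. Let $F_q(f,g)=\sum fg/q$, with products and quotients taken coordinatewise. First,

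$$f,g\in T_V,\quad F_q(f,g)=0\quad\Longrightarrow\quad fg/q\in V. \qquad (6)$$

To prove this, put $z_{ij}=(q+i\varepsilon f)(q+j\varepsilon g)/q$ for $i,j=\pm1$. These are distributions for small $\varepsilon$. Let $R$ have the cells $\delta z_{ij}/4$ and a remainder cell $R_{**}$ with posterior $r$. Its main rows and columns have posteriors $q\pm\varepsilon f$ and $q\pm\varepsilon g$. By (B), its marginals $P,Q$ are $\le\mu$ for small $\varepsilon$ and $\delta$.

In (3), take

$$a_i=\log(q+i\varepsilon f)-\tfrac12\log q,\qquad b_j=\log(q+j\varepsilon g)-\tfrac12\log q,\qquad a_*=b_*=\tfrac12\log r.$$

Then $\varphi_{ij}=D(\cdot,z_{ij})$ and $\varphi_{**}=D(\cdot,r)$. As in Lemma 2, the functions of the mixed cells are strictly positive for small $\varepsilon$ and $\delta$. Thus the last sum in (3) is nonnegative, and it vanishes at $R$.

Every minimizer therefore has empty mixed cells, and has some $z_{ij}$ as a posterior. By stability and (A), that $z_{ij}$ lies in $V$. Expanding it proves (6).

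Now let $\lambda\in\mathbb R^E$ annihilate $V$. By (6), the bilinear form $\sum\lambda fg/q$ on $T_V$ vanishes on $F_q$-orthogonal pairs. It therefore equals $c(q)F_q$ for a scalar $c(q)$, which is smooth in $q$. Differentiating in a direction $h\in T_V$ gives

$$(\partial_hc)\,F_q(f,g)=-\sum(\lambda-c)\,fgh/q^2.$$

The right side is symmetric in $f,g,h$. Hence $(\partial_hc)F_q(f,f)=(\partial_fc)F_q(h,f)$. Choosing $f\ne0$ orthogonal to $h$ shows that $\partial_hc=0$.

So for a constant $c$, the identity $\sum(\lambda-c)f^2/q=0$ holds for all $f\in T_V$ and all $q$ in an open subset of $\pi+T_V$. Being rational in $q$, it holds for every positive $q\in\pi+T_V$.

By Step 1, each $f\in T_V$ vanishes on $E_0$ and equals a multiple $t_k\pi$ on $E_k$. By the definition of the classes, $t_1,\dots,t_m$ are distinct nonzero linear functionals on $T_V$. Choose $f$ at which their values are distinct and nonzero. Taking $q=\pi+sf$ gives, for small $s$,

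$$\sum_{k=1}^m\frac{\alpha_kt_k^2}{1+st_k}=0,\qquad\text{where } \alpha_k=\sum_{e\in E_k}(\lambda(e)-c)\,\pi(e).$$

The poles are distinct, so $\alpha_1=\dots=\alpha_m=0$. It follows that $\lambda\cdot w_k=c+\alpha_0$ for every $k\ge1$. But $\pi$ is an average of the $w_k$, and $\lambda\cdot\pi=0$. Hence $\lambda\cdot w_k=0$. Since $\lambda$ was arbitrary, $w_k\in V$.

*Step 3.* In barycentric coordinates $y$ on $\Delta_\Gamma$, the function $G$ is $\beta\sum y_k\log y_k$ plus an affine function. In these coordinates, $\mu$ is therefore a stable law for the logarithmic score on $m\ge3$ hypotheses. Its support spans, by Step 2. By Lemma 3 it is concentrated on the $w_k$, so it is the law of $\Gamma^*$. ∎

*Theorem 3.* Under the assumptions of Theorem 1, the depth needed from $\Gamma_t$ is $\Theta(\log1/t)$.

*Proof of the lower bound:* The gain $U(P)=H(P)-H(P^0)$ is the expectation of $D(z,\pi)$ under the law of $P$. For every smooth score, $D(z,\pi)$ lies between positive multiples of $\|z-\pi\|^2$. So $U$ and $I$ agree up to constant factors.

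The conditionally independent composition of $P$ and $Q$ has information at most $I(P)+I(Q)$. Hence $U(P+Q)\le A\max(U(P),U(Q))$ for a constant $A>1$. Weakening does not increase $U$, and the diluted premises have $U=O(t^2)$. At depth $d$, therefore, $U=O(A^dt^2)$. This gives the lower bound.

*Proof of the upper bound:* Identify a vector $v$ with $0\le v\le\pi$ with the two-observation system $(v,\pi-v)$. Let $Z_d$ be the set of such vectors derivable from $\Gamma_t$ at depth at most $d$. It contains $0$ and $\pi$, and is invariant under $v\mapsto\pi-v$. Also

$$\operatorname{conv}Z_d\subset Z_{d+n}. \qquad (7)$$

Indeed, a point of the hull is a convex combination of $n+1$ members of $Z_d$, and is a weakening of their sum.

Give $T$ the Hessian norm at $\pi$, and define

$$B(p,\varepsilon)=\{p\pi+\varepsilon\sqrt{p(1-p)}\,u:\ u\in T,\ \|u\|\le1\}.$$

For $p,\sigma\in(0,1)$, put $p'=p-\sigma p(1-p)$, and define $\gamma>0$ by

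$$\gamma^2=\frac{1-\sigma+\sigma p}{(1+\sigma p)(1-\sigma+\sigma^2/2)}
=1+\frac{\sigma^2\,(p-\frac12-\frac12\sigma p)}{(1+\sigma p)(1-\sigma+\sigma^2/2)}. \qquad (8)$$

*Claim.* If $0<\gamma'<\gamma$, then for all sufficiently small $\varepsilon$, independently of $d$ and $t$,

$$B(p,\varepsilon)\subset Z_d\quad\Longrightarrow\quad B(p',\gamma'\varepsilon)\subset Z_{d+n+1}.$$

To prove this, take the weights

$$c_{11}=p',\qquad c_{10}=c_{01}=\sigma p(1-p),\qquad c_{00}=(1-p)(1-\sigma p).$$

Let $f,g\in T$ be orthogonal, each of norm $a$, where $a^{-2}=p(1-p)(1+(1-\sigma)^2)$. Put $z_{ij}=\pi+\varepsilon((i-p)f+(j-p)g)$. The cells $c_{ij}z_{ij}$ sum to $\pi$, and row 1 sums to

$$p\pi+\varepsilon p(1-p)\big(f+(1-\sigma)g\big)\in B(p,\varepsilon).$$

The sum of column 1 lies in $B(p,\varepsilon)$ by symmetry. Add these two systems, and retain only whether cell $(1,1)$ occurred. By Lemma 2a, $Z_{d+1}$ contains a vector

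$$(p'+o(1))\,\big(\pi+\varepsilon(1-p)(f+g)+o(\varepsilon)\big).$$

The errors are uniform in $f,g$, since the lemma allows convergent sequences of them and they range over a compact set. Mixing this vector with weight $o(1)$ on $0$ or $\pi$ makes its mass exactly $p'$. So $\operatorname{conv}Z_{d+1}$ contains a vector of mass $p'$ of the form

$$p'\pi+\varepsilon p'(1-p)(f+g)+o(\varepsilon).$$

Since $\dim T\ge2$, the sum $f+g$ ranges over the whole sphere of radius $\sqrt2a$. Using $1-p'=(1-p)(1+\sigma p)$, one finds

$$\sqrt2\,a\,p'(1-p)=\gamma\sqrt{p'(1-p')}.$$

Thus $\operatorname{conv}Z_{d+1}$ contains $B(p',\gamma'\varepsilon)$ for small $\varepsilon$. Now (7) proves the claim.

Start at $p=0.8$ and take $\sigma=1/2$. This gives $p'=0.72$ and $\gamma^2=36/35$. Next go from $0.72$ to $0.2$ in $L$ equal steps. Each has $\sigma=O(1/L)$, and so $\gamma^2=1+O(1/L^2)$ by (8). For a large fixed $L$, the product of all the factors exceeds 1. Finally, $v\mapsto\pi-v$ carries $B(0.2,\varepsilon)$ to $B(0.8,\varepsilon)$.

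Hence there are constants $\rho>1$, $d_0$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,

$$B(0.8,\varepsilon)\subset Z_d\quad\Longrightarrow\quad B(0.8,\rho\varepsilon)\subset Z_{d+d_0}. \qquad (9)$$

For each $P\in\Gamma$, the vectors $0.8\pi\pm0.2P_i$ are weakenings of $P$. By the spanning assumption, the hull of all these vectors contains $B(0.8,\varepsilon_1)$ for some $\varepsilon_1>0$. Dilution is the linear map that fixes $\pi$ and multiplies $T$ by $t$. So (7) gives $B(0.8,t\varepsilon_1)\subset Z_n$.

By (9), all of $B(0.8,\varepsilon_0)$ is derivable at depth $O(\log1/t)$. This set contains a finite spanning family of premises that does not depend on $t$. By Theorem 1, a fixed further derivation from that family reaches value $h$. ∎

*Theorem 4.* For the logarithmic score, addition alone can turn $4k+1$ bits into $N-2k$ bits.

*Proof:* Name $M$ of the bits $x_a$, for $a\in\mathbb Z/M$. Arrange the other $4k$ bits in $2k$ pairs, one pair for each position and value of a digit in a $k$-digit binary number. Let $L_b$ be the union of the $k$ pairs that match the digits of $b$. Then $L_b$ has $2k$ bits, and $L_{b'}\setminus L_b$ has at least two when $b'\ne b$.

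For $0\le j<M$, the premise $P^{(j)}$ draws $b$ uniformly and independently of the hypothesis. It reveals $b$, the bits in $L_b$, and $x_{b+j}$.

The system $W$ draws $a$ in the same way. It reveals $a$, $x_a$, and all $4k$ paired bits. It has $4k+1$ bits of information, and it produces $P^{(j)}$ on setting $b=a-j$.

I claim that the sum of $P^{(0)},\dots,P^{(j)}$ draws a uniform $b$ and reveals $b$, the bits in $L_b$, and $x_b,\dots,x_{b+j}$. This is true for $j=0$. Suppose it holds for $j-1$, and consider any composition of that sum with $P^{(j)}$. Let $b'$ be the index drawn by $P^{(j)}$.

The joint observation determines $2k+j+1$ bits if $b'=b$, and at least $2k+j+2$ bits otherwise. The entropy of a posterior is at most the number of undetermined bits. So the information of the composition is at least

$$2k+j+1+\Pr(b'\ne b).$$

Exactly one composition has $b'=b$ always, and its information is $2k+j+1$. It is therefore the unique minimizer, which proves the claim. At $j=M-1$ the information is $M+2k=N-2k$. ∎
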